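\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\var}{\mathsf{Var}}
\newcommand{\OP}{O_{\P}}
\newcommand{\oP}{o_{\P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Reweighted Conditional Least Squares and Optimal Rates\\
in Claims Reserving with Copula Dependent Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reserve forecast requires estimates of the mean and the variance of the claims
development. In the conditional mean and variance model of Pe\v{s}ta and Okhrin,
each of the two parameters is known to be estimated consistently if the other one
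is given and the errors are martingale differences. We show that identifiability
suffices for strongly consistent joint estimation.

For models built from decay curves, we propose reweighted conditional least
squares, which allow serially correlated errors with an unknown copula. They attain
the minimax rate up to a logarithmic factor, and exactly under a linearization
condition. Limit laws are derived.

In the structure that Pe\v{s}ta and Okhrin fitted to data, the optimal rates are
$n^{-1}$ and $n^{-2}$ for the variance parameters and exponential for the mean
parameters. The original variance estimate attains only $n^{-1/2}$. For other
decay curves, the original mean estimate can be inconsistent under a Gumbel copula.
\end{abstract}

\noindent\emph{Keywords:} claims reserving, conditional least squares, copula,
minimax rate, development curve

\section{Introduction}
Forecasts of outstanding claims rest on a development pattern estimated from one
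run-off triangle. The chain ladder model (Mack, 1993) and its time series version
(Buchwalder et al., 2006) spend two new parameters on every development period.
Pe\v{s}ta and Okhrin (2014), henceforth PO, use instead a mean parameter $\alpha$
and a variance parameter $\beta$ of fixed dimension, and link consecutive errors by
a copula as in Chen and Fan (2006). Their main result on this \emph{conditional
mean and variance} (CMV) model consists of their Theorems 1 and 2 and Corollary 3.
It states that the conditional least squares (CLS) estimates satisfy
$\widehat\alpha(\beta^*)\to\alpha^*$ and $\widehat\beta(\alpha^*)\to\beta^*$ in
probability, where stars mark true values.

Three issues remain. First, each estimate uses the \emph{unknown true value} of the
other parameter, and no rate is given. Second, the errors must be martingale
differences, which \emph{excludes serial correlation} and hence the Gumbel copula
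selected in PO's application. Third, the identification condition fails for the
\emph{decaying variance} used there, because the limiting variance criterion
vanishes identically.

The general theory of nonlinear least squares (Wu, 1981; Lai, 1994; Jacob, 2010)
assumes independent or martingale difference errors and predictable weights. For
growing triangles, Pe\v{s}ta and Hudecov\'a (2012) and Steinmetz and Jentsch (2022,
2024) study consistency, asymptotic normality, and the bootstrap in the chain ladder
model, again under Mack's conditional moment assumptions. Bias of link ratios is
discussed from the regression viewpoint by Halliwell (2007). We know of no earlier
rates or lower bounds for the CMV model.

We deal with all three issues. Theorem~\ref{thm:cons} gives feasible, strongly
consistent estimation for general mean and variance functions. The main results are
Theorems~\ref{thm:rate}--\ref{thm:lower}, which give \emph{rates, limit laws, and a
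matching lower bound} for decay curves under copula dependence. One estimate works
whether the information lies in the first columns, in the whole triangle, or in its
last few cells. Proposition~\ref{prop:orig} shows that the original CLS criteria
have to be changed to achieve this.

Section~\ref{sec:not} fixes the notation and Section~\ref{sec:model} the model.
Section~\ref{sec:dep} treats the dependence and proves a maximal inequality.
Section~\ref{sec:est} contains the estimation theory. Section~\ref{sec:ex} applies
it to the structure fitted by PO and compares it with the original estimates.

\section{Claims Reserving Notation}\label{sec:not}
Let $Y_{i,j}$ be the cumulative claims of accident year $i$ after $j$ development
periods. Column $j\le n$ is observed for $i\le N_j:=n+1-j$. A bar denotes the mean
of the observed part of a column, e.g.,
$\overline{X\eps}_j=N_j^{-1}\sum_{i\le N_j}X_{i,j}\eps_{i,j}$. For sequences indexed
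by $j=2,\dots,n$, products are taken termwise and
\[
\langle h,h'\rangle=\sum_{j=2}^nN_jh_jh_j',\qquad \|h\|^2=\langle h,h\rangle .
\]
Sums $\sum_{i,j}$ run over the observed cells with $j\ge2$. The Euclidean norm is
$|\cdot|$, the $L^p$ norm is $\|\cdot\|_p$, and $\ell_n=(\log n)^{5/4}$. Constants
$C,c>0$ do not depend on $n$ and may change from line to line. Minimizers are chosen
measurably.

\section{Conditional Mean and Variance Model}\label{sec:model}
\begin{definition}[CMV model]
The rows are independent and, for $j\ge2$,
\[
Y_{i,j}=\mu(Y_{i,j-1},\alpha^*,j)+\sigma(Y_{i,j-1},\beta^*,j)\,\eps_{i,j},
\qquad \E\eps_{i,j}=0,\quad\E\eps_{i,j}^2=1 .
\]
The known functions $\mu$ and $\sigma>0$ are measurable in the claim amount and
continuous in the parameter. The true value $\theta^*=(\alpha^*,\beta^*)$ lies in a
compact set $\Theta=\Theta_1\times\Theta_2$. We speak of the \emph{martingale case}
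if both moment identities also hold conditionally on $Y_{i,1},\dots,Y_{i,j-1}$.
\end{definition}

PO's theorems concern the martingale case. The residuals at $\theta=(\alpha,\beta)$
are
\[
e_{i,j}(\theta)=\{Y_{i,j}-\mu(Y_{i,j-1},\alpha,j)\}/\sigma(Y_{i,j-1},\beta,j).
\]
A \emph{decay structure} is given by
\begin{equation}\label{decay}
\mu(y,\alpha,j)=y+\{\eta(\alpha,j)-1\}a(y),\qquad
\sigma(y,\beta,j)=\nu(\beta,j)b(y),
\end{equation}
with known $a,b:\mathbb R\to(0,\infty)$. The curves listed in Section 3 of PO, which
follow Sherman (1984), are used with $a(y)=y$ and with $b=\sqrt a$ or $b=a$. For these
we take $a(y)=\max(y,y_0)$ with a fixed $y_0>0$. This changes nothing while the
claims exceed $y_0$, and it keeps the model well defined for unbounded errors. The
structure fitted by PO has $b=\sqrt a$ and
\begin{equation}\label{fitted}
\eta(\alpha,j)=1+\alpha_1\alpha_2j^{-1-\alpha_2}\exp\{\alpha_1j^{-\alpha_2}\},
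\qquad \nu(\beta,j)=\beta_1e^{-\beta_2j}.
\end{equation}

Write $\eta_j=\eta(\alpha^*,j)$ and $\nu_j=\nu(\beta^*,j)$. Under \eqref{decay} we
observe
\[
X_{i,j}:=\frac{a(Y_{i,j-1})}{b(Y_{i,j-1})},\qquad
Z_{i,j}:=\frac{Y_{i,j}-Y_{i,j-1}}{b(Y_{i,j-1})}=(\eta_j-1)X_{i,j}+\nu_j\eps_{i,j}.
\]
We measure estimation errors by the \emph{information distance} $d_n$, where
\[
g_j(\alpha)=\frac{\eta(\alpha,j)-\eta_j}{\nu_j},\qquad
t_j(\beta)=\log\frac{\nu(\beta,j)}{\nu_j},\qquad
d_n^2(\theta)=\|g(\alpha)\|^2+\|t(\beta)\|^2 .
\]
Thus $d_n^2$ is a sum, not an average, over all $n(n-1)/2$ cells. Note that
\begin{equation}\label{resid}
e_{i,j}(\theta)=e^{-t_j(\beta)}\{\eps_{i,j}-g_j(\alpha)X_{i,j}\}.
\end{equation}

\paragraph{Assumption R.} Structure \eqref{decay} holds and, for some $K\ge1$:
\begin{enumerate}
\item[(i)] $\eta$ and $\nu$ are given by finite formulas in the parameters and a real
variable $j\ge2$, built from constants, arithmetic operations, $\exp$, and $\log$;
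\item[(ii)] $\sum_{j=2}^{2m}t_j(\beta)^2\le K\sum_{j=2}^mt_j(\beta)^2$ for all
$m\ge K$ and $\beta\in\Theta_2$;
\item[(iii)] $X_{i,j}\ge1/K$ and $\E X_{i,j}^8+\E\eps_{i,j}^8\le K$ for all $i,j$.
\end{enumerate}

All curves listed by PO satisfy (i). We use it through the following consequence of
the o-minimality of the real exponential field (Wilkie, 1996; van den Dries, 1998,
Chapter 3). If $F(z,x)$ is given by such a formula, then there is a $k$ such that, for
every $z$, the domain of $F(z,\cdot)$ splits into at most $k$ points and intervals on
which $F(z,\cdot)$ is monotone. Let $\mathcal M_k$ be the set of sequences with at
most $k$ monotone pieces. Then one $\mathcal M_k$ contains all $g(\alpha)$ and
$t(\beta)$, their first-order Taylor remainders in the parameter, and their
truncations to intervals. Here $k\ge3$ does not depend on $n$, $\theta$, or
$\theta^*$.

All eight variance curves listed by PO satisfy (ii). For six of them, $t(\beta)$
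lies in the span of $1,\log j,j,j^2$, which is invariant under dilations. For $f$ in
this span, $m^{-1}\sum_{j=2}^mf(j/m)^2$ and $m^{-1}\sum_{j=2}^{2m}f(j/m)^2$ converge
to positive definite quadratic forms, which gives (ii).

The other two curves are $\beta_1/(j+\beta_2)$ and $\beta_1/\log(j+\beta_2)$. There
$\partial t_j/\partial j=\chi(j+\beta_2^*)-\chi(j+\beta_2)$, where $\chi(x)$ is $1/x$
or $1/(x\log x)$. As $\chi$ is decreasing and convex, $t$ is monotone with
nonincreasing absolute increments. Hence, with $l=\lfloor(m-1)/2\rfloor$, we have
$|t_j|\le C(|t_p|+|t_{p+l}|)$ for $2\le p\le l+1$ and $m<j\le2m$. Squaring and
averaging over $p$ gives (ii).

If $b=a$, then $X_{i,j}=1$ and (iii) only concerns the errors. If $b=\sqrt a$,
H\"older's inequality gives
\[
\|a(Y_{i,j})\|_4\le\|a(Y_{i,j-1})\|_4
\bigl(1+|\eta_j-1|+y_0^{-1/2}\nu_j\|\eps_{i,j}\|_8\bigr).
\]
So (iii) holds if $\E Y_{i,1}^4$ and $\E\eps_{i,j}^8$ are bounded and
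$\sum_j(|\eta_j-1|+\nu_j)<\infty$.

\section{Dependence Modeling by Copulae}\label{sec:dep}
\paragraph{Assumption C.} In each row, the errors are independent of $Y_{i,1}$ and
form a copy of one stationary Markov chain with a continuous marginal distribution.
The copula of two consecutive errors has maximal correlation $\rho<1$.

\medskip
Neither the copula nor the marginal distribution needs to be known. All five
families considered by PO are covered: the Gaussian copula, the Frank copula (its
density is bounded below; Beare, 2010, Theorem 4.2), and the Clayton, Gumbel, and
Student copulae (Chen et al., 2009; Longla and Peligrad, 2012, Section 3.2).

The next lemma bounds the correlation of the noise with all piecewise monotone
curves at once. Logarithmic bounds of this kind are familiar from isotonic regression
(Zhang, 2002).

\begin{lemma}[Maximal inequality on the triangle]\label{lem}
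Let Assumption C hold, and let $u_{i,j}=\phi_j(\eps_{i,j})$ be centered with uniformly
bounded fourth moments. For every deterministic $h$ and every set $B$ of columns,
\begin{equation}\label{mom}
\Big\|\sum_{j\in B}h_ju_{i,j}\Big\|_4^2\le C\sum_{j\in B}h_j^2,
\qquad \E\langle\bar u,h\rangle^2\le C\|h\|^2 .
\end{equation}
Moreover,
\begin{equation}\label{max}
\E\sup_{0\ne h\in\mathcal M_k}|\langle\bar u,h\rangle|/\|h\|\le C\sqrt k\,\ell_n .
\end{equation}
\end{lemma}

\begin{proof}
Fix a row and extend its chain to all integer times, with natural filtration
$\mathcal E_j$. The centered $l$-step transition operator has norm at most $\rho^l$ on
$L^2$ and at most $2$ on $L^\infty$. By the Riesz--Thorin theorem, its norm on $L^4$
is at most $(2\rho^l)^{1/2}$. Hence $u_{i,j}=\sum_{l\ge0}D_{j,l}$, where
\[
D_{j,l}=\E[u_{i,j}|\mathcal E_{j-l}]-\E[u_{i,j}|\mathcal E_{j-l-1}],
\qquad \|D_{j,l}\|_4\le C\rho^{l/2}.
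\]
For fixed $l$, these are martingale differences in $j$. Burkholder's and Minkowski's
inequalities give the first part of \eqref{mom}. Independence of the rows gives the
second.

For an interval $B$, put $N_B=\sum_{j\in B}N_j$ and
\[
T_{i,B}=\sum_{j\in B:\,N_j\ge i}u_{i,j},\qquad S_B=\sum_iT_{i,B},\qquad
G_B=N_B^{-1}\sum_iT_{i,B}^2 .
\]
Note that $N_B\ge\frac12|B|\max_{j\in B}N_j$. Consider the fewer than $2n$ dyadic
blocks $B=\{j:(p-1)2^l<N_j\le p2^l\}$ with $p2^l<n$. By \eqref{mom}, $\E G_B\le C$ and
$\var\,G_B\le C|B|/N_B\le C/(p2^l)$. These variances sum to at most $C\log n$, so
$\E\max_BG_B\le C\sqrt{\log n}$. Symmetrization over the rows and the sub-Gaussian
maximal inequality give
\[
\E\max_B|S_B|/\sqrt{N_B}\le2\,\E\bigl\{2\log(4n)\max_BG_B\bigr\}^{1/2}
\le C(\log n)^{3/4}.
\]
Any interval $B$ is a disjoint union of dyadic blocks $B'$, at most two of each
length. For these,
$\sum\sqrt{N_{B'}}\le C(|B|\max_{j\in B}N_j)^{1/2}\le C\sqrt{N_B}$. So the maximum
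$S^*$ of $|S_B|/\sqrt{N_B}$ over all intervals also satisfies
$\E S^*\le C(\log n)^{3/4}$.

Let $h$ be monotone and of one sign on an interval and zero elsewhere, with
$\|h\|=1$. The sets $B(s)=\{j:|h_j|>s\}$ are intervals, empty for $s\ge1$. Also
$N_{B(s)}\le n^2$ and $2\int_0^1sN_{B(s)}\,ds=1$. Splitting the integral at $1/n$ and
using the Cauchy--Schwarz inequality,
\[
|\langle\bar u,h\rangle|\le S^*\int_0^1\sqrt{N_{B(s)}}\,ds\le S^*(1+\sqrt{\log n}).
\]
Each $h\in\mathcal M_k$ is a sum of at most $2k$ multiples of such sequences with
disjoint supports. This proves \eqref{max}.
\end{proof}

\section{Parameter Estimation}\label{sec:est}
\subsection{Consistency in the General CMV Model}
We first settle consistency, by adapting the indicator instruments of Dom\'inguez and
Lobato (2004). In this subsection the rows are identically distributed, and
Assumptions R and C are not used.

Put $\psi(x)=(x,x^2-1)^\top$. For each $j$, let $W_{i,j}$ be a known real function of
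$Y_{i,1},\dots,Y_{i,j-1}$, and let $w_j:\mathbb R\to(0,1]$ be a known weight, such
that
\begin{equation}\label{instr}
\E[\psi(\eps_{1,j})|W_{1,j}]=0,\qquad
\E\bigl[w_j(W_{1,j})\sup_\theta e_{1,j}^2(\theta)\bigr]<\infty .
\end{equation}
Call $\theta^*$ \emph{identifiable} if no other $\theta\in\Theta$ satisfies
$\E[\psi(e_{1,j}(\theta))|W_{1,j}]=0$ for all $j$. There are two main choices.

\begin{itemize}
\item \emph{Martingale case, arbitrary $\mu$ and $\sigma$.} Take $W_{i,j}=Y_{i,j-1}$
and $w_j=H_j^{-4}$, where $H_j(y)=\sup_\theta(|\mu|+\sigma+1/\sigma)$. Then
\eqref{instr} always holds, since $|e_{i,j}|\le H_j^2(2+|\eps_{i,j}|)$.
Identifiability means that no other $\theta$ gives the same conditional means and
variances almost surely. PO's unique minimum assumptions imply this.
\item \emph{Decay structure, arbitrary dependence within rows.} Take $W_{i,j}=0$ and
$w_j=1$, provided that each $\E X_{1,j}^2$ is finite. By \eqref{resid} and
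$X_{1,j}>0$, identifiability means that no other $\theta$ gives the same sequences
$\{\eta_j\}$ and $\{\nu_j\}$.
\end{itemize}

\begin{theorem}[Strong joint consistency]\label{thm:cons}
Assume \eqref{instr}. Let $(j_k,x_k)_{k\ge1}$ enumerate
$\{2,3,\dots\}\times\mathbb Q$, and let $\check\theta$ minimize
\[
Q_n(\theta)=\sum_{k:\,j_k\le n}2^{-k}\min\bigg\{1,\Big|\frac1{N_{j_k}}
\sum_{i\le N_{j_k}}\psi(e_{i,j_k}(\theta))\,w_{j_k}(W_{i,j_k})\,
\mathbf 1\{W_{i,j_k}\le x_k\}\Big|^2\bigg\}
\]
over $\Theta$. If $\theta^*$ is identifiable, then $\check\theta\to\theta^*$ almost
surely. Otherwise no estimate is consistent throughout the model given by
\eqref{instr}.
\end{theorem}

\begin{proof}
Each inner average has i.i.d.\ summands, which are continuous on the compact set
$\Theta$ and have an integrable envelope. So it converges to its expectation
uniformly, almost surely (Jennrich, 1969, Theorem 2). The terms with $k>k_0$
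contribute at most $2^{-k_0}$. Hence $Q_n$ converges uniformly, almost surely, to a
continuous $Q\ge0$.

A finite signed measure that vanishes on all rational half-lines is zero, and $w_j>0$.
Thus $Q(\theta)=0$ exactly when $\E[\psi(e_{1,j}(\theta))|W_{1,j}]=0$ for all $j$. If
$\theta^*$ is the only zero, every limit point of $\check\theta$ equals $\theta^*$. If
$\theta$ is another zero, the same data obey the model with true value $\theta$ and
errors $e_{i,j}(\theta)$. No estimate can converge to both values.
\end{proof}

\subsection{Reweighted Conditional Least Squares}
From now on, the first column need not be identically distributed. Put
$m=\lceil n/2\rceil$.

\begin{definition}[Reweighted CLS estimates]\label{def:est}
Let $\widehat s_j^{\,2}=N_j^{-1}\sum_{i\le N_j}(Z_{i,j}-X_{i,j}\bar Z_j/\bar X_j)^2$.
Define $\widehat\theta=(\widehat\alpha,\widehat\beta)$ by
\begin{align*}
\widehat\beta&=\arg\min_{\beta\in\Theta_2}\sum_{j=2}^mN_j
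\{\log\widehat s_j-\log\nu(\beta,j)\}^2,\\
\widehat\alpha&=\arg\min_{\alpha\in\Theta_1}\sum_{i,j}
\frac{\{Y_{i,j}-\mu(Y_{i,j-1},\alpha,j)\}^2}
{X_{i,j}\,\sigma^2(Y_{i,j-1},\widehat\beta,j)} .
\end{align*}
If $\widehat s_j=0$ for some $j\le m$, then $\widehat\beta$ is arbitrary.
\end{definition}

The estimate $\widehat\beta$ does not involve $\alpha$, so no iteration is needed.
The factor $1/X_{i,j}$ makes the score linear in $\eps_{i,j}$, which has mean zero
under every copula. Without it, the score involves $X_{i,j}\eps_{i,j}$, which need
not have mean zero. This is the classical instrumental variable idea with a constant
instrument. Differently weighted link ratios appear in Murphy (1994), and fitting
logarithms of standard deviations is a standard device (Davidian and Carroll, 1987).
The next proof uses the basic inequality of least squares, as in van de Geer (1990).

\begin{theorem}[Rate for general decay curves]\label{thm:rate}
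Under Assumptions R and C,
\[
d_n(\widehat\theta)=\OP(\ell_n),\qquad
\sum_{i,j}\{e_{i,j}(\widehat\theta)-\eps_{i,j}\}^2=\OP(1)\,d_n^2(\widehat\theta).
\]
Both bounds are uniform over all true values and distributions satisfying the
assumptions with the same $K$ and $\rho$. If no other parameter gives the sequences
$\{\eta_j\}$ and $\{\nu_j\}$, then $\widehat\theta\to\theta^*$ in probability.
\end{theorem}

\begin{proof}
Let $\delta_j$ be the distance of
$(\bar\eps_j,\overline{\eps^2}_j,\bar X_j,\overline{X\eps}_j,\overline{X^2}_j)$ from
its expectation. By R(iii) and independence of the rows, $\E\delta_j^4\le C/N_j^2$.
Since $N_j\ge n/2$ for $j\le m$,
\begin{equation}\label{delta}
\max_{j\le n}\delta_j=\OP(1),\qquad \max_{j\le m}\delta_j=\oP(1),\qquad
\sum_{j\le m}N_j\delta_j^4=\OP(1).
\end{equation}

\emph{Variance.} We have exactly
\[
\widehat s_j^{\,2}/\nu_j^2=\overline{\eps^2}_j
-2\bar\eps_j\overline{X\eps}_j/\bar X_j+\bar\eps_j^{\,2}\,\overline{X^2}_j/\bar X_j^2 .
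\]
Regard the right side as a function of the five means. It equals one at their
expectations. By R(iii), its logarithm has uniformly bounded second derivatives in a
ball of fixed radius around that point. So, with probability tending to one, for all
$j\le m$,
\[
\log(\widehat s_j/\nu_j)=\bar u_j+R_j,\qquad |R_j|\le C\delta_j^2,\qquad
u_{i,j}=\frac{\eps_{i,j}^2-1}2-\frac{\E\overline{X\eps}_j}{\E\bar X_j}\,\eps_{i,j}.
\]
Lemma~\ref{lem} applies to $u$. With $R_j=0$ for $j>m$, \eqref{delta} gives
$\|R\|=\OP(1)$. Put $\widehat t=t(\widehat\beta)$ and
$t_j^\circ=\widehat t_j\mathbf 1\{j\le m\}$. Comparing the criterion at
$\widehat\beta$ and at $\beta^*$ yields
\begin{equation}\label{basicV}
\|t^\circ\|^2\le2\langle\bar u,t^\circ\rangle+2\|R\|\,\|t^\circ\| .
\end{equation}
By \eqref{max}, $\|t^\circ\|=\OP(\ell_n)$. By R(ii),
\begin{equation}\label{extra}
\|\widehat t\|^2\le n\sum_{j=2}^n\widehat t_j^{\,2}\le2K\|t^\circ\|^2 .
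\end{equation}

\emph{Mean.} Put $\omega_j=\exp(-2\widehat t_j)$. By \eqref{extra},
$\sum_j(\omega_j-1)^2=\OP(\ell_n^2/n)$. Applying \eqref{max} to indicators of single
columns gives $\max_jN_j\bar\eps_j^{\,2}=\OP(\ell_n^2)$. Hence
\begin{equation}\label{omega}
\max_{j\le n}|\omega_j-1|=\OP(\ell_n/\sqrt n),\qquad
\|(\omega-1)\bar\eps\|=\OP(\ell_n^2/\sqrt n).
\end{equation}
By \eqref{resid}, the mean criterion at $\alpha$ minus its value at $\alpha^*$ is
\begin{equation}\label{Delta}
\Delta_n(\alpha)=\sum_{j=2}^nN_j\omega_j\bar X_jg_j(\alpha)^2
-2\langle\omega\bar\eps,g(\alpha)\rangle .
\end{equation}
Let $\widehat g=g(\widehat\alpha)$. From $\Delta_n(\widehat\alpha)\le0$,
\eqref{omega}, and \eqref{max},
\[
K^{-1}\{1-\oP(1)\}\|\widehat g\|^2\le2\langle\bar\eps,\widehat g\rangle
+\oP(1)\|\widehat g\|\le\OP(\ell_n)\|\widehat g\| .
\]
This proves the rate.

By \eqref{resid} and \eqref{omega}, with probability tending to one, the sum of
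squared residual errors is at most
$C\max_j(\overline{\eps^2}_j+\overline{X^2}_j)\,d_n^2(\widehat\theta)$. Now use
\eqref{delta}. All constants depend only on $K$, $\rho$, and the number of monotone
pieces, which gives uniformity. Finally, $\widehat g_j$ and $\widehat t_j$ tend to
zero in probability for each fixed $j$. Continuity and compactness then give
consistency.
\end{proof}

\subsection{Exact Rate and Limit Distribution}
A deterministic condition removes the logarithm. Let $f$ stand for $g$ or $t$. Let
$v$ be the deviation of its parameter from the true value, and $\dot f_j$ the gradient
of $f_j$ at the true value. Any parametrization satisfying R(i) may be used.

\paragraph{Assumption L for $f$.} The true value is an interior point, the smallest
eigenvalue of $\sum_jN_j\dot f_j\dot f_j^\top$ tends to infinity, and
\[
\sup_{v\in\mathcal N_n}\|f-\dot f^\top v\|=o(\log^{-2}n),\qquad
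\mathcal N_n=\{v:\min(\|f\|,\|\dot f^\top v\|)\le\log^2n\}.
\]

At interior points, \emph{all eight variance curves} of PO satisfy Assumption L when
$\log\beta_1$ is used as a parameter. For six of them, $t$ is linear. For the other
two, columns 2 and 3 give $|v|\le Cn^{-1/2}\log^2n$ on $\mathcal N_n$, and the
remainder is $O(|v|^2j^{-2})$. Assumption L for $g$ is immediate for identifiable mean
curves that are linear in $\alpha$. For \eqref{fitted} it is verified in
Section~\ref{sec:ex}.

It also holds for Sherman's curve $1+\alpha_1j^{-\alpha_2}$ with any variance curve.
In the parameters $(\log\alpha_1,\alpha_2)$, we have
$g_j=(e^{\tau_j}-1)(\eta_j-1)/\nu_j$ with $\tau_j=v_1-v_2\log j$. Columns 2 and 3 give
$\max_{j\le n}|\tau_j|\le Cn^{-1/2}\log^3n$ on $\mathcal N_n$. So the remainder has
norm $O(n^{-1/2}\log^5n)$.

Define
\[
I_n=\sum_{j=2}^nN_j\dot g_j\dot g_j^\top,\qquad
A_n=\sum_{i,j}X_{i,j}\dot g_j\dot g_j^\top,\qquad
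U_n=\sum_{i,j}\eps_{i,j}\dot g_j .
\]

\begin{theorem}[Exact rate and limit law]\label{thm:exact}
Let Assumptions R and C hold.
\begin{enumerate}
\item[(i)] Under Assumption L for $t$, $\|t(\widehat\beta)\|=\OP(1)$.
\item[(ii)] Under Assumption L for $g$, $\|g(\widehat\alpha)\|=\OP(1)$ and
\[
I_n^{1/2}(\widehat\alpha-\alpha^*)=I_n^{1/2}A_n^{-1}U_n+\oP(1).
\]
\item[(iii)] If in (ii) also $\kappa_n:=\sum_{j=2}^n\dot g_j^\top I_n^{-1}\dot g_j\to0$,
then the bounded Lipschitz distance between the law of
$I_n^{1/2}(\widehat\alpha-\alpha^*)$ and
$N\bigl(0,\var\{I_n^{1/2}(\E A_n)^{-1}U_n\}\bigr)$ tends to zero.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:rate}, the estimation errors lie in the respective sets
$\mathcal N_n$ with probability tending to one.

(i) Write $t^\circ=h+r$, where $h$ is the truncated linear part and $r$ the truncated
remainder. By \eqref{max} and Assumption L, $\langle\bar u,r\rangle=\oP(1)$. The
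sequence $h$ lies in a deterministic space of bounded dimension. Applying \eqref{mom}
to an orthonormal basis of this space gives $\langle\bar u,h\rangle=\OP(1)\|h\|$. So
\eqref{basicV} reads $\|t^\circ\|^2\le\OP(1)\|t^\circ\|+\oP(1)$, and \eqref{extra}
completes the proof.

(ii) In \eqref{Delta}, replace first $\omega$ by $1$ and then $g$ by $\dot g^\top v$.
On $\mathcal N_n$, both $\|g\|$ and $\|\dot g^\top v\|$ are $O(\log^2n)$. The first
replacement costs $\oP(1)$ by \eqref{delta} and \eqref{omega}. The second costs
$\oP(1)$ by \eqref{delta}, \eqref{max}, and Assumption L. Hence, uniformly on
$\mathcal N_n$,
\[
\Delta_n(\alpha^*+v)=v^\top A_nv-2v^\top U_n+\oP(1).
\]
Now $A_n\ge I_n/K$, and $I_n^{-1/2}U_n=\OP(1)$ by \eqref{mom}. So $v_n=A_n^{-1}U_n$
satisfies $|I_n^{1/2}v_n|=\OP(1)$. With probability tending to one,
$\alpha^*+v_n\in\Theta_1$ and $v_n\in\mathcal N_n$. Then
$\Delta_n(\widehat\alpha)\le\Delta_n(\alpha^*+v_n)$ gives
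$|A_n^{1/2}(\widehat\alpha-\alpha^*-v_n)|^2=\oP(1)$. Both claims follow.

(iii) For a unit vector $x$, put $h_j=x^\top I_n^{-1/2}\dot g_j$. Then $\|h\|=1$ and
$\sum_jh_j^2\le\kappa_n$. The variable $x^\top I_n^{-1/2}U_n$ is a sum of independent
centered row contributions. By \eqref{mom}, its variance is bounded, and the fourth
moments of the contributions sum to at most
\[
C\sum_i\Big(\sum_{j:\,N_j\ge i}h_j^2\Big)^2\le C\kappa_n .
\]
Further,
$\E|\sum_jN_jh_j^2(\bar X_j-\E\bar X_j)|\le C\sum_j\sqrt{N_j}\,h_j^2\le C\sqrt{\kappa_n}$.
Hence $I_n^{-1/2}(A_n-\E A_n)I_n^{-1/2}=\oP(1)$. Also $I_n/K\le\E A_n\le KI_n$.
Lyapunov's theorem gives the claim along every subsequence on which the normalized
matrices converge, and hence along the whole sequence.
\end{proof}

The bounds in (i) and (ii) are uniform in the sense of Theorem~\ref{thm:rate} wherever
Assumption L holds uniformly.

\subsection{Lower Bound}
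The order $\OP(1)$ cannot be improved, even with independent errors from a known
distribution. We use Le Cam's two-point method and the device of stopping the
Hellinger process (Jacod and Shiryaev, 2003, Chapter V).

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Assume \eqref{decay} and R(iii). Let the errors be i.i.d.\ and independent of the first
column. Let their density $\varphi$ have an absolutely continuous square root with
$\int(1+x^2)\{(\sqrt\varphi)'(x)\}^2dx<\infty$. Denote by $\P_\theta$ the law of the
triangle, the law of the first column being fixed. There is a $c>0$, not depending on
$n$, such that $d_n(\theta)\le c$ implies
\[
\max_{\vartheta\in\{\theta^*,\theta\}}
\P_\vartheta\{L(T,\vartheta)\ge L(\theta,\theta^*)/2\}\ge1/4
\]
for every estimate $T$ and every measurable pseudometric $L$.
\end{theorem}

\begin{proof}
Write $d=d_n(\theta)\in(0,1)$; the case $d=0$ is trivial. Reveal the first column and
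then the other cells row by row. Given the past, $e_{i,j}(\theta^*)$ is distributed as
$\eps$ under $\P_{\theta^*}$ and as $g_jX_{i,j}+e^{t_j}\eps$ under $\P_\theta$.
Translations and dilations act unitarily on square roots of densities, and
$\sqrt\varphi$ lies in the domain of both generators. So the Hellinger affinity of
these two conditional laws is at least $1-\xi_{i,j}$, where
$\xi_{i,j}=C(g_j^2X_{i,j}^2+t_j^2)$ is predictable. The sum $S=\sum_{i,j}\xi_{i,j}$
satisfies $\E_{\theta^*}S\le Cd^2$.

Let $\P'$ use the transition of $\P_\theta$ as long as the running sum of the
$\xi_{i,j}$, including the current cell, is at most $d$. Afterwards let it use the
transition of $\P_{\theta^*}$. Backward induction over the cells, using
$(1-x)(1-y)\ge1-x-y$, shows that $\P'$ and $\P_{\theta^*}$ have affinity at least
$1-d$. Their total variation distance is therefore at most $\sqrt{2d}$.

The measures $\P'$ and $\P_\theta$ agree on $\{S\le d\}$, and
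$\P_{\theta^*}(S>d)\le Cd$. So every event $E$ satisfies
\[
\P_\theta(E)\ge\P'(E\cap\{S\le d\})\ge\P_{\theta^*}(E)-Cd-\sqrt{2d}
\ge\P_{\theta^*}(E)-1/2
\]
if $c$ is small. Take $E=\{L(T,\theta^*)<L(\theta,\theta^*)/2\}$ and use the triangle
inequality.
\end{proof}

If $\theta^*$ is interior and identifiable, then by continuity some $\theta$ has
$d_n(\theta)=c$ for each large $n$. Take
$L^2(\theta,\theta')=\|g(\alpha)-g(\alpha')\|^2+\|t(\beta)-t(\beta')\|^2$. Then no
estimate has error $\oP(1)$ locally uniformly. Thus Theorem~\ref{thm:exact} gives the
local minimax rate, and Theorem~\ref{thm:rate} is within the factor $\ell_n$ of it.

\section{Analysis of the Fitted Structure}\label{sec:ex}
\subsection{Optimal Rates}
Consider \eqref{fitted} on compact rectangles $\Theta_1,\Theta_2\subset(0,\infty)^2$,
with interior true values. Put
\[
q_n=\frac{\eta_n-1}{\nu_n}\sim
\frac{\alpha_1^*\alpha_2^*}{\beta_1^*}\,n^{-1-\alpha_2^*}e^{\beta_2^*n},
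\qquad p_k=e^{-\beta_2^*k}(1,k)^\top .
\]
For the variance, put $\lambda=(\log\beta_1,\beta_2)^\top$, $l_j=(1,-j)^\top$, and
$J_n=\sum_jN_jl_jl_j^\top$. One scoring step gives
\[
\widetilde\lambda=\widehat\lambda
+\tfrac12J_n^{-1}\sum_{i,j}l_j\{e_{i,j}^2(\widehat\theta)-1\}.
\]

\begin{corollary}[Rates and limits in the fitted structure]\label{cor}
Let Assumption C hold, with $\E\eps_{1,2}^8<\infty$ and $\sup_i\E Y_{i,1}^4<\infty$.
Then $d_n(\widehat\theta)=\OP(1)$ and
\begin{gather*}
\widehat\beta_1-\beta_1^*=\OP(n^{-1}),\qquad
\widehat\beta_2-\beta_2^*=\OP(n^{-2}),\qquad
J_n^{1/2}(\widetilde\lambda-\lambda^*)\xrightarrow{d}N(0,\tfrac14\varsigma^2\,\mathrm{Id}),\\
\frac{q_n}n\Big(\frac{\widehat\alpha_1-\alpha_1^*}{\alpha_1^*\log n},\
\widehat\alpha_2-\alpha_2^*\Big)\xrightarrow{d}(\zeta,\zeta).
\end{gather*}
Here $\varsigma^2$ is the long-run variance of $\{\eps_{1,j}^2\}_j$. The variable
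$\zeta$ is nondegenerate and is the second coordinate of $A^{-1}U$, where
\[
A=\sum_{k\ge0}p_kp_k^\top\sum_{i\le k+1}X_{i,\infty},\qquad
U=\sum_{k\ge0}p_k\sum_{i\le k+1}\eps'_{i,-k}.
\]
In these series $X_{i,\infty}=\lim_jX_{i,j}$, and the $\eps'_{i,\cdot}$ are independent
two-sided copies of the error chain, independent of the claims. The rate of each of
the four parameters is optimal in the sense of Theorem~\ref{thm:lower}.
\end{corollary}

\begin{proof}
Assumption R was checked in Section~\ref{sec:model}. Since
$t_j=l_j^\top(\lambda-\lambda^*)$, Riemann sums give
$\|t\|\asymp n|\lambda_1-\lambda_1^*|+n^2|\lambda_2-\lambda_2^*|$.
Theorem~\ref{thm:exact}(i) gives the rates for $\widehat\beta$.

\emph{Assumption L for $g$.} Put $v=\alpha-\alpha^*$. Let $\Lambda(x)$ be either
$\log\{\eta(\alpha,x)-1\}-\log\{\eta(\alpha^*,x)-1\}$ or its linearization in $v$. In
both cases, for some $\delta>0$,
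\[
\Lambda(x)=\pi-v_2\log x+r(x),\qquad |r(x)|+x|r'(x)|\le C|v|x^{-\delta},\qquad
|v|\asymp|\pi|+|v_2| .
\]
Here $\pi$ is $\log\{\alpha_1\alpha_2/(\alpha_1^*\alpha_2^*)\}$ or
$v_1/\alpha_1^*+v_2/\alpha_2^*$, respectively. It follows that
\[
|v_2|\le n|\Lambda(n)-\Lambda(n-1)|+C|v|n^{-\delta},\qquad
|\pi|\le|\Lambda(n)|+|v_2|\log n+C|v|n^{-\delta}.
\]
So, for large $n$,
\begin{equation}\label{inv}
|v|\le C\{|\Lambda(n)|+|v_2|\log n\},\qquad
|v|\le Cn\log n\,\{|\Lambda(n)|+|\Lambda(n-1)|\}.
\end{equation}
Since $\eta(\alpha,j)-1\ge n^{-C}$ for $j\le n$, this implies
\begin{equation}\label{inv2}
|v|\le n^C\max_{j\in\{n-1,n\}}|\eta(\alpha,j)-\eta_j|\qquad\text{on }\Theta_1,
\end{equation}
and the same bound holds for the linearization. Hence the smallest eigenvalue of $I_n$
diverges, and $|v|\le n^Ce^{-\beta_2^*n}$ on $\mathcal N_n$. There the Taylor
remainder has norm at most $n^Ce^{\beta_2^*n}|v|^2$, which is exponentially small.

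\emph{Limit of $\widehat\alpha$.} Take the linearized $\Lambda$ and use the
coordinates $z=q_n(\Lambda(n),v_2/n)^\top$. By \eqref{inv}, $q_n|v|\le C|z|n\log n$.
For $0\le k\le n-2$ we have $n/(n-k)\le k+1$, and so
\[
q_n\Lambda(n-k)=z_1+z_2\,n\log\frac n{n-k}
+O\bigl(|z|(k+1)^{2+\delta}n^{-\delta}\log n\bigr).
\]
Also $q_{n-k}/q_n$ tends to $e^{-\beta_2^*k}$ and is at most
$C(k+1)^Ce^{-\beta_2^*k}$. Therefore
\begin{equation}\label{corner}
\dot g_{n-k}^\top v=q_{n-k}\Lambda(n-k)=p_{n,k}^\top z,\qquad p_{n,k}\to p_k,\qquad
|p_{n,k}|\le C(k+1)^Ce^{-\beta_2^*k}.
\end{equation}
As $N_{n-k}=k+1$ and the $p_k$ span $\mathbb R^2$, we get
$\|\dot g^\top v\|\asymp|z|$.

Because $\sum_j\E|Y_{i,j}-Y_{i,j-1}|<\infty$, each $X_{i,j}$ converges as
$j\to\infty$, almost surely and in $L^1$. For fixed $j_0$ and $k_0$, Assumption C
makes $X_{i,j_0}$ and $(\eps_{i,n-k})_{k\le k_0}$ asymptotically independent. Letting
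$j_0\to\infty$ gives the same for $X_{i,\infty}$. By \eqref{corner}, the terms with
$k>k_0$ are uniformly small in $L^1$. Thus, in the coordinates $z$, $(A_n,U_n)$
converges in law to $(A,U)$, and Theorem~\ref{thm:exact}(ii) gives
$\widehat z\to A^{-1}U$ in law. The stated limit follows from
\[
q_nv_2/n=z_2,\qquad q_n\pi/(n\log n)=z_2+o(|z|),\qquad
v_1/\alpha_1^*=\pi-v_2/\alpha_2^* .
\]
If $\var(\zeta|A)$ were zero, all tail sums of $\sum_k(A^{-1}p_k)_2\,\eps'_{1,-k}$
would vanish. Then $(A^{-1}p_k)_2=0$ for all $k$, which is impossible.

\emph{Limit of $\widetilde\lambda$.} For a unit vector $x$, put
$h_j=x^\top J_n^{-1/2}l_j$. Then $\|h\|=1$, $\max_j|h_j|=O(n^{-1})$, and
$h_{j+1}-h_j=O(n^{-2})$. We have $\max_j|\widehat t_j|=\OP(n^{-1})$ and
$\|\overline{\eps^2}-1\|=\OP(\sqrt n)$. By \eqref{corner} and the remainder bound,
$\sum_jN_j(|\widehat g_j|+\widehat g_j^{\,2})=\OP(1)$. So \eqref{resid} and
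\eqref{delta} give
\[
\sum_{i,j}h_j\{e_{i,j}^2(\widehat\theta)-1\}
=\langle h,\omega\overline{\eps^2}-1\rangle+\oP(1)
=\langle h,\overline{\eps^2}-1\rangle-2\langle h,\widehat t\rangle+\oP(1).
\]
Since $\langle h,\widehat t\rangle=x^\top J_n^{1/2}(\widehat\lambda-\lambda^*)$, we
obtain
\[
x^\top J_n^{1/2}(\widetilde\lambda-\lambda^*)
=\tfrac12\langle h,\overline{\eps^2}-1\rangle+\oP(1).
\]
In the variance of the last inner product, the autocovariance at lag $\pm k$ has
coefficient $\sum_jN_{j+k}h_jh_{j+k}$. This is bounded by one in absolute value and
tends to one, so the variance tends to $\varsigma^2$. Lyapunov's theorem applies as in
Theorem~\ref{thm:exact}(iii).

\emph{Optimality.} Apply Theorem~\ref{thm:lower}, with $L$ the distance in one
coordinate, to the alternatives $z=(0,c')^\top$, $\beta_1=\beta_1^*+c'/n$, and
$\beta_2=\beta_2^*+c'/n^2$. Each has $d_n\le c$ if $c'$ is small.
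\end{proof}

\subsection{Comparison with the Original Estimates}
Up to the factor $1/(n-1)$, the criteria of PO are
\begin{align*}
M_n(\alpha,\beta)&=\sum_{i,j}N_j^{-1}e_{i,j}^2(\theta),\\
V_n(\alpha,\beta)&=\sum_{i,j}N_j^{-1}
\bigl[\{Y_{i,j}-\mu(Y_{i,j-1},\alpha,j)\}^2-\sigma^2(Y_{i,j-1},\beta,j)\bigr]^2 .
\end{align*}
Their Algorithm 1 starts from $\beta^{(0)}\in\Theta_2$. It lets $\alpha^{(k)}$ minimize
$M_n(\cdot,\beta^{(k-1)})$ and $\beta^{(k)}$ minimize $V_n(\alpha^{(k)},\cdot)$. In the
setting of Corollary~\ref{cor}, $\E V_n(\alpha^*,\beta)$ is bounded. So their limit
$\lim_n\E V_n(\alpha^*,\beta)/(n-1)$ is zero for all $\beta$, and their Theorem 2 does
not apply.

\begin{proposition}[Behavior of the original CLS estimates]\label{prop:orig}
\leavevmode
\begin{enumerate}
\item[(i)] In the setting of Corollary~\ref{cor}, assume the martingale case,
identically distributed rows, and $\sup_j\E X_{1,j}^8\eps_{1,j}^4<\infty$. For any
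starting value and any $k=k_n\ge1$, $\alpha^{(k)}-\alpha^*=\OP(e^{-cn})$, and
$\sqrt n(\beta^{(k)}-\beta^*)$ has a centered normal limit with nonsingular covariance.
\item[(ii)] Let $\eta(\alpha,j)=1+\alpha e^{-2j}$, $\nu(\beta,j)=\beta e^{-j}$,
$a(y)=\max(y,1)$, $b=\sqrt a$, $\Theta=[\frac12,2]^2$, $\theta^*=(1,1)$, and
$Y_{i,1}=9$. Let the errors be uniform on $[-\sqrt3,\sqrt3]$ and follow Assumption C
with a Gumbel copula of any parameter $\gamma>1$. Then the minimizer of
$M_n(\cdot,\beta^*)$ converges in probability to a constant larger than $\alpha^*$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) If $M_n(\alpha,\beta)\le M_n(\alpha^*,\beta)$, the triangle inequality gives
\[
\sum_j\nu(\beta,j)^{-2}\,\overline{X^2}_j\{\eta(\alpha,j)-\eta_j\}^2
\le4\sum_j\nu(\beta,j)^{-2}\nu_j^2\,\overline{\eps^2}_j .
\]
Keep $j=n-1,n$ on the left and use \eqref{inv2}. Then
\[
|\alpha-\alpha^*|^2\le n^C\sum_je^{-2\beta_2(n-j)-2\beta_2^*j}\,\overline{\eps^2}_j
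\le n^Ce^{-cn}\sum_j\overline{\eps^2}_j ,
\]
uniformly in $\beta\in\Theta_2$. This proves the first claim.

Next, $Y_{i,j}-\mu=\nu_jX_{i,j}\eps_{i,j}-\{\eta(\alpha,j)-\eta_j\}X_{i,j}^2$ and
$\sup_j|\eta(\alpha,j)-\eta_j|\le C|\alpha-\alpha^*|$. By R(iii),
$V_n(\alpha^{(k)},\cdot)$ therefore differs from $F_n=V_n(\alpha^*,\cdot)$ by
$\OP(e^{-cn})$, uniformly. The column terms of $F_n$ and their first two derivatives
have envelopes with geometrically decreasing expectations. So, by the law of large
numbers in each column, $F_n$ converges in $C^2(\Theta_2)$, in probability, to
\[
F(\beta)=F(\beta^*)+\sum_j\E X_{1,j}^4\,\{\nu^2(\beta,j)-\nu_j^2\}^2 .
\]
Columns 2 and 3 show that $\beta^*$ is the unique minimizer and that the Hessian there
is positive definite. Further,
\[
\sqrt n\,\nabla F_n(\beta^*)=-2\sum_j\nu_j^2\,\nabla\nu^2(\beta^*,j)\,
\sqrt n\;\overline{X^4(\eps^2-1)}_j .
\]
The terms are centered and uncorrelated. Their $L^2$ norms decrease geometrically,
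because $n/N_j\le j$. The central limit theorem for finitely many columns thus gives a
normal limit, which is nonsingular by columns 2 and 3. Since $\beta^{(k)}$ minimizes
$F_n$ up to $\oP(1/n)$, Taylor's formula gives
$\sqrt n(\beta^{(k)}-\beta^*)=-\{\nabla^2F(\beta^*)\}^{-1}\sqrt n\,\nabla F_n(\beta^*)+\oP(1)$.

(ii) The minimizer is the projection on $[\frac12,2]$ of
\[
1+\frac{\sum_je^{-j}\,\overline{X\eps}_j}{\sum_je^{-2j}\,\overline{X^2}_j}
\ \xrightarrow{\P}\
1+\frac{\sum_je^{-j}\,\E X_{1,j}\eps_{1,j}}{\sum_je^{-2j}\,\E X_{1,j}^2}.
\]
By induction, $\sqrt{Y_{1,j}}\ge\sqrt{Y_{1,j-1}}-\sqrt3e^{-j}$, so all claims exceed
$4$. On this range, $Y_{1,j}$ is increasing in $Y_{1,j-1}$ and in $\eps_{1,j}$.

For the Gumbel copula $\mathsf C$, differentiation shows that
$\partial_x\mathsf C(x,y)$ decreases in $x$. Generate the chain from independent
uniform variables by conditional quantiles. Then all $\eps_{1,j}$ and $X_{1,j}$ are
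nondecreasing functions of these variables, and Harris's inequality gives
$\E X_{1,j}\eps_{1,j}\ge0$. For $j=3$ the inequality is strict by Hoeffding's
covariance identity, since $X_{1,3}$ is a strictly increasing function of $\eps_{1,2}$
and $\mathsf C(x,y)>xy$ on $(0,1)^2$.
\end{proof}

In example (ii), the reweighted estimate is $\sqrt n$-consistent and asymptotically
normal by Theorem~\ref{thm:exact}(iii).

The slow rate in (i) matters for the later stages of the reserving procedure. An error
of order $n^{-1/2}$ in $\beta_2$ is multiplied by $j$ in $\log\nu(\beta,j)$. So the
original fitted standard deviations are wrong by a factor tending to $0$ or $\infty$
in all columns $j\ge n^{2/3}$, which contain all but a vanishing fraction of the
cells. With the reweighted estimates, the squared errors of all the fitted residuals
add up to $\OP(1)$.

\section{Conclusions and Discussion}
With identically distributed rows, identifiability suffices for \emph{feasible and
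strongly consistent} estimation in the martingale CMV model. For decay structures,
this remains true under arbitrary dependence within rows. Under Assumptions R and C,
the \emph{reweighted conditional least squares} are minimax up to a logarithm without
knowledge of the copula. Under Assumption L they attain the \emph{exact minimax rate}.
In the structure fitted by PO, they improve the original rates for the two variance
parameters by the factors $n^{1/2}$ and $n^{3/2}$.

The rate results need the decay structure and bounded eighth moments, and optimality
refers to rates rather than constants. We do not claim that the logarithmic factor in
Theorem~\ref{thm:rate} is sharp. Estimation of the copula parameter and validity of
the semiparametric bootstrap are not treated here; the residual bound of
Theorem~\ref{thm:rate} is a starting point for both.

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}\small
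\item Beare, B.K. (2010). Copulas and temporal dependence. \emph{Econometrica} 78,
395--410.
\item Buchwalder, M., B\"uhlmann, H., Merz, M., W\"uthrich, M.V. (2006). The mean square
error of prediction in the chain ladder reserving method (Mack and Murphy revisited).
\emph{ASTIN Bull.} 36, 521--542.
\item Chen, X., Fan, Y. (2006). Estimation of copula-based semiparametric time series
models. \emph{J. Econometrics} 130, 307--335.
\item Chen, X., Wu, W.B., Yi, Y. (2009). Efficient estimation of copula-based
semiparametric Markov models. \emph{Ann. Statist.} 37, 4214--4253.
\item Davidian, M., Carroll, R.J. (1987). Variance function estimation. \emph{J. Amer.
Statist. Assoc.} 82, 1079--1091.
\item Dom\'inguez, M.A., Lobato, I.N. (2004). Consistent estimation of models defined by
conditional moment restrictions. \emph{Econometrica} 72, 1601--1615.
\item Halliwell, L.J. (2007). Chain-ladder bias: its reason and meaning. \emph{Variance}
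1, 214--247.
\item Jacob, C. (2010). Conditional least squares estimation in nonstationary nonlinear
stochastic regression models. \emph{Ann. Statist.} 38, 566--597.
\item Jacod, J., Shiryaev, A.N. (2003). \emph{Limit Theorems for Stochastic Processes},
2nd ed. Springer.
\item Jennrich, R.I. (1969). Asymptotic properties of non-linear least squares
estimators. \emph{Ann. Math. Statist.} 40, 633--643.
\item Lai, T.L. (1994). Asymptotic properties of nonlinear least squares estimates in
stochastic regression models. \emph{Ann. Statist.} 22, 1917--1930.
\item Longla, M., Peligrad, M. (2012). Some aspects of modeling dependence in
copula-based Markov chains. \emph{J. Multivariate Anal.} 111, 234--240.
\item Mack, T. (1993). Distribution-free calculation of the standard error of chain
ladder reserve estimates. \emph{ASTIN Bull.} 23, 213--225.
\item Murphy, D.M. (1994). Unbiased loss development factors. \emph{Casualty Actuarial
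Society Forum}, Spring 1994.
\item Pe\v{s}ta, M., Hudecov\'a, \v{S}. (2012). Asymptotic consistency and inconsistency
of the chain ladder. \emph{Insurance Math. Econom.} 51, 472--479.
\item Pe\v{s}ta, M., Okhrin, O. (2014). Conditional least squares and copulae in claims
reserving for a single line of business. \emph{Insurance Math. Econom.} 56, 28--37.
Numbering as in arXiv:1306.4529.
\item Sherman, R.E. (1984). Extrapolating, smoothing and interpolating development
factors. \emph{Proc. Casualty Actuarial Society} 71, 122--155.
\item Steinmetz, J., Jentsch, C. (2022). Asymptotic theory for Mack's model.
\emph{Insurance Math. Econom.} 107, 223--268.
\item Steinmetz, J., Jentsch, C. (2024). Bootstrap consistency for the Mack bootstrap.
\emph{Insurance Math. Econom.} 115, 83--121.
\item van de Geer, S. (1990). Estimating a regression function. \emph{Ann. Statist.} 18,
907--924.
\item van den Dries, L. (1998). \emph{Tame Topology and O-minimal Structures}. Cambridge
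University Press.
\item Wilkie, A.J. (1996). Model completeness results for expansions of the ordered field
of real numbers by restricted Pfaffian functions and the exponential function.
\emph{J. Amer. Math. Soc.} 9, 1051--1094.
\item Wu, C.-F. (1981). Asymptotic theory of nonlinear least squares estimation.
\emph{Ann. Statist.} 9, 501--513.
\item Zhang, C.-H. (2002). Risk bounds in isotonic regression. \emph{Ann. Statist.} 30,
528--555.
\end{list}
\end{document}
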